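\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pto}{\stackrel{\mathrm{p}}{\longrightarrow}}
\newcommand{\dto}{\stackrel{\mathrm{d}}{\longrightarrow}}

\begin{document}

\title{Minimum Kernel Discrepancy Estimators\\ with Rough and Singular Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymptotic normality of minimum kernel discrepancy estimators is usually proved by differentiating the kernel in the parameter, or by controlling a U-process uniformly.
We show that positive semi-definiteness makes both unnecessary: it is enough to control one test function at a time.
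The resulting theorem allows misspecified models, parameter-dependent kernels that are discontinuous, and empirical criteria that are unbounded near the target.
We also find the limit law of the minimum kernel Stein discrepancy estimator when the density has a cusp.
It is the usual normal law in dimension three or more, it involves a Poisson process in dimension two, and in dimension one it is normal with a variance that can exceed the sandwich formula by any factor.
\end{abstract}

\section{Introduction}

A kernel discrepancy can be described in two ways.
It is the worst integration error over the unit ball of a Hilbert space, and it is the square root of a double integral of the kernel.
Quasi Monte Carlo relies on both descriptions, the first to interpret the discrepancy and the second to compute it \citep{hickernell}.

The limit theory for estimators that minimise a kernel discrepancy has mostly used the second description.
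The general result for a kernel that depends on the parameter is Theorem 12 of \citet{oates}.
It asks for two parameter derivatives of the kernel, several moment conditions on them, and continuity of the second derivative uniformly over all pairs of data points.
The theory of U-processes can replace these derivatives by entropy and envelope conditions \citep{sherman,acg}.
Either route shows that the empirical criterion is uniformly close to a quadratic near the target.

This article uses the first description.
To locate a minimiser one needs a lower bound on the criterion at all parameters, but an upper bound at only finitely many.
Each test function gives a lower bound on a worst case error, and a variance calculation gives an upper bound at a fixed parameter.
Three results follow.

Theorem \ref{thm:main} establishes asymptotic normality without derivatives of the kernel, without an envelope for it, and without uniform convergence of the criterion.
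Its proof takes place in a Hilbert space and uses no limit theory for V-statistics, which answers the fourth open question of \citet{oates}.
Theorem \ref{thm:sections} gives a version stated in terms of the kernel alone, whose sections may be examined separately.
Theorem \ref{thm:cusp} treats a class of models with finite Fisher information for which uniform convergence fails, and finds three different limits according to the dimension of the data.

We assume that the kernel is integrable on the diagonal at the target, as every bounded kernel with a measurable feature map is.
For such kernels, with separable reproducing kernel Hilbert spaces, Theorem \ref{thm:sections} contains Theorem 12 of \citet{oates}.
The latter is stated without this integrability condition, but Appendix \ref{app:smooth} shows that it fails unless some further condition on the diagonal is imposed.

Section \ref{sec:setup} fixes notation and Section \ref{sec:apps} introduces the motivating models.
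The results are proved and compared with earlier work in Section \ref{sec:theory}.
Section \ref{sec:open} lists what remains open.

\section{Kernels, Features, and Estimators}
\label{sec:setup}

We define the estimator, split its criterion into two parts, and then describe the regularity asked of test functions.

\subsection{Set-Up and Notation}

Let $x_1,x_2,\dots$ be independent with law $P$ on a measurable space $\mathcal X$, and let $P_n$ be the empirical law of the first $n$.
Write $Qf=\int f\,\mathrm dQ$ and $\G=\sqrt n(P_n-P)$.
The model is $\{P_\theta\}_{\theta\in\Theta}$ with $\Theta\subseteq\R^p$, and it need not contain $P$.

Let $k_\theta$ be the kernel obtained by centring a kernel $k(\cdot,\cdot;\theta)$ under $P_\theta$ in each argument.
We assume that its reproducing kernel Hilbert space $\cH(k_\theta)$ is separable, and write
\[
k_\theta(x,y)=\langle\Phi_\theta(x),\Phi_\theta(y)\rangle
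\]
for measurable \emph{feature maps} $\Phi_\theta$ into a separable Hilbert space $\cH$.
The norm of $\cH$ is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.
The squared discrepancies from $P_\theta$ to $P$ and to $P_n$ are
\[
g(\theta)=\iint k_\theta\,\mathrm dP\,\mathrm dP=\|P\Phi_\theta\|^2,
\qquad
g_n(\theta)=\iint k_\theta\,\mathrm dP_n\,\mathrm dP_n=\|P_n\Phi_\theta\|^2 .
\]
A \emph{minimum kernel discrepancy estimator} is any $\theta_n$ with
\begin{equation}\label{eq:est}
g_n(\theta_n)\le\inf_{\theta\in\Theta}g_n(\theta)+o_p(n^{-1}).
\end{equation}

Throughout, $\theta_\star$ is a minimiser of $g$ in the interior of $\Theta$, $S\subseteq\Theta$ is a small ball around it, and $u=\theta-\theta_\star$.
A subscript $\star$ means evaluation at $\theta_\star$.
Probabilities are outer probabilities where measurability is in doubt, and $C$ denotes a constant that may change between occurrences.

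\subsection{Splitting the Kernel}

We work with any representation, for $\theta\in S$, of the form
\begin{equation}\label{eq:split}
k_\theta(x,y)=a_\theta(x)+a_\theta(y)+\langle\Psi_\theta(x),\Psi_\theta(y)\rangle,
\qquad P\Psi_\star=0,
\end{equation}
where $a_\theta\in L^1(P)$ and $P\|\Psi_\theta\|^2<\infty$.
It gives $g_n(\theta)=2P_na_\theta+\|P_n\Psi_\theta\|^2$.

Such a representation exists whenever $\int k_\theta(x,x)\,\mathrm dP(x)<\infty$ on $S$.
Indeed, with $w=P\Phi_\star$ one can take
\begin{equation}\label{eq:witness}
a_\theta=\langle w,\Phi_\theta\rangle-\tfrac12\|w\|^2,\qquad \Psi_\theta=\Phi_\theta-w .
\end{equation}
If $P=P_{\theta_\star}$ then $w=0$, so that $a_\theta=0$ and $\Psi_\theta=\Phi_\theta$.
A second choice is made in Section \ref{sec:sections}.

\subsection{Regular Directions}

The following properties of real-valued functions are versions of those in \citet{pollard} and \citet{pakes}.

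\begin{definition}\label{def:equi}
A family $(f_\theta)_{\theta\in S}\subset L^1(P)$ is \emph{stochastically equicontinuous} if
\[
\sup_{|u|\le\delta_n}\frac{|\G(f_\theta-f_\star)|}{1+\sqrt n|u|}\pto0
\]
for every $\delta_n\to0$.
It is \emph{locally} so if this holds for $\delta_n=M/\sqrt n$ and every $M>0$.
It is \emph{stochastically differentiable}, with derivative $\dot f\in L^2(P)^p$, if for every $\delta_n\to0$
\[
\sup_{|u|\le\delta_n}\frac{\sqrt n\,|\G(f_\theta-f_\star-u^\top\dot f)|}{1+n|u|^2}\pto0 .
\]
\end{definition}

Appendix \ref{app:aux} collects sufficient conditions.
For example, H\"older continuity in $\theta$ of any order, with a square integrable constant, gives stochastic equicontinuity.

\begin{definition}
A vector $e\in\cH$ is \emph{(locally) regular} if there are vectors $e_\theta$, with $e_\theta\to e_\star=e$ as $\theta\to\theta_\star$, for which the family $\langle e_\theta,\Psi_\theta\rangle$ is (locally) stochastically equicontinuous.
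\end{definition}

The regular vectors form a linear space, as do the locally regular vectors.
Denote their closures by $\cH_0\subseteq\cH_1$, and the orthogonal projections onto these by $\Pi_0$ and $\Pi_1$.
No uniformity in $e$ is required.

\section{Applications}
\label{sec:apps}

Kernels that depend on the parameter arise naturally when a density is known only up to a constant.

\subsection{Energy-Based Models}
\label{sec:stein}

Let $\mathcal X=\R^d$, and let $P_\theta$ have density $p_\theta\propto\exp(-E_\theta)$ with an integrable weak gradient.
Fix a version $s_\theta$ of the score $\nabla\log p_\theta$.
We use a base kernel
\[
c(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\,\mathrm d\Lambda(\omega),
\]
where $\Lambda$ is a symmetric probability measure with full support and finite second moment.
This includes the Gaussian and inverse multiquadric kernels, and Mat\'ern kernels of smoothness greater than one.

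The map $x\mapsto c_x:=c(\cdot,x)\in\cH(c)$ has unit norm and a bounded continuous derivative.
Thus every $e\in\cH:=\cH(c)^d$ is continuously differentiable, and $e$ and its first derivatives are bounded by $C\|e\|$.
The Stein kernel \citep{ogc} has the feature map
\begin{equation}\label{eq:stein}
\Phi_\theta(x)=\nabla_xc_x+s_\theta(x)c_x,
\qquad
\langle e,\Phi_\theta\rangle=\nabla\cdot e+s_\theta\cdot e .
\end{equation}
Integration by parts gives $P_\theta\Phi_\theta=0$, so this kernel is already centred.
We need a standard injectivity property; compare \citet{simon}.

\begin{proposition}\label{prop:inj}
Let $\nu_0$ be a finite signed measure and $\nu$ a finite $\R^d$-valued measure.
If $\int\nabla_xc_x\,\mathrm d\nu_0(x)+\int c_x\,\mathrm d\nu(x)=0$, then $\nu=\nabla\nu_0$ as distributions.
\end{proposition}
\begin{proof}
With $\hat\nu(\omega)=\int e^{\mathrm i\omega\cdot x}\mathrm d\nu(x)$, the squared norm of the sum is $\int|\mathrm i\omega\hat\nu_0+\hat\nu|^2\,\mathrm d\Lambda$.
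The integrand is continuous and $\Lambda$ has full support.
Hence the Fourier transform $\mathrm i\omega\hat\nu_0+\hat\nu$ of $\nu-\nabla\nu_0$ vanishes.
\end{proof}

The Stein kernel involves a derivative of the energy, so it is rougher than the density.
If $E_\theta$ contains a ReLU network, for instance, then $k_\theta(x,y)$ typically has jumps in $\theta$.

\subsection{Energies with a Cusp}
\label{sec:cuspmodel}

A cusp in the energy gives the Stein kernel a pole.
Let $\Theta\subset\R^p$ be compact and convex, with $p\ge d$, and let $\tau=\tau(\theta)$ denote the first $d$ coordinates of $\theta$.
The \emph{cusp model} has energy
\begin{equation}\label{eq:cusp}
E_\theta(x)=\beta(\theta)|x-\tau|^\alpha+U_\theta(x),
\qquad \max\{0,1-d/2\}<\alpha<1 .
\end{equation}
Here $\beta$ is positive and $C^1$.
The function $U$ is $C^2$ in $(\theta,x)$ and bounded below, and its first and second derivatives are bounded by a polynomial in $|x|$, uniformly in $\theta$.
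Taking $U=0$ gives generalised Gaussian distributions.
The score is
\[
s_\theta(x)=\beta(\theta)\sigma(x-\tau)-\nabla U_\theta(x),
\qquad \sigma(y)=-\alpha|y|^{\alpha-2}y,\quad\sigma(0)=0 .
\]

The lower bound on $\alpha$ makes $\sigma$ locally square integrable, and the model has finite Fisher information.
However, $g_n(\theta)\to\infty$ as $\tau$ approaches any observation.
So, almost surely, $g_n$ is unbounded on any given neighbourhood of $\theta_\star$ for all large $n$ when $P=P_{\theta_\star}$.

\section{Asymptotic Theory}
\label{sec:theory}

We treat consistency first, then asymptotic normality and two sets of sufficient conditions, and finally the cusp model.

\subsection{Consistency}

The argument of \citet{wald} needs only lower bounds on the criterion away from $\theta_\star$.

\begin{lemma}[Consistency]\label{lem:cons}
Let $\Theta$ be compact and $P\|\Phi_\star\|<\infty$.
Suppose that every $\theta_0\ne\theta_\star$ has a neighbourhood $O$ in $\Theta$, and vectors $(e_\theta)_{\theta\in O}$ of norm at most one, such that the functions $f_\theta=\langle e_\theta,\Phi_\theta\rangle$ form a Glivenko--Cantelli class and $\inf_OPf_\theta>g(\theta_\star)^{1/2}$.
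Then $\theta_n\pto\theta_\star$.
For exact minimisers the convergence is almost sure.
\end{lemma}
\begin{proof}
Since $g_n(\theta)^{1/2}\ge P_nf_\theta$, we have $\liminf_n\inf_Og_n>g(\theta_\star)$ almost surely.
Finitely many such neighbourhoods cover the complement of any open ball around $\theta_\star$.
The strong law in $\cH$ gives $g_n(\theta_\star)\to g(\theta_\star)$ almost surely, and \eqref{eq:est} finishes the proof.
\end{proof}

\subsection{Asymptotic Normality}

Write
\[
Y_n(v)=\sqrt n\,P_n\Psi_{\theta_\star+v/\sqrt n},\qquad Z_n=Y_n(0)=\G\Psi_\star .
\]
The next lemma takes the place of a maximal inequality for U-processes.

\begin{lemma}[Lower bound]\label{lem:lower}
Assume that, as $\theta\to\theta_\star$,
\begin{itemize}
\item[\textbf{A1}] $P\|\Psi_\theta-\Psi_\star\|^2\to0$;
\item[\textbf{A2}] $P\Psi_\theta=Du+o(|u|)$ and $g(\theta)=g(\theta_\star)+u^\top\Gamma u+o(|u|^2)$, for a linear map $D:\R^p\to\cH$ and a symmetric matrix $\Gamma$.
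\end{itemize}
Then, for any random $v_n=o_p(\sqrt n)$,
\[
\|Y_n(v_n)\|^2\ge\|\Pi_0(Z_n+Dv_n)\|^2-o_p(1+|v_n|^2).
\]
If $v_n=O_p(1)$, the same holds with $\Pi_1$ in place of $\Pi_0$.
\end{lemma}
\begin{proof}
By Gram--Schmidt, $\cH_0$ has an orthonormal basis $e_1,e_2,\dots$ of regular vectors, with associated families $e_{j,\theta}$.
Let $\Pi^J$ project onto the first $J$ of them.
Put $\theta=\theta_\star+v_n/\sqrt n$ and $W_n=Z_n+Dv_n$, so that $\|W_n\|=O_p(1+|v_n|)$.
For each $j$, regularity and \textbf{A2} give
\[
\langle e_{j,\theta},Y_n(v_n)\rangle
=\G\langle e_{j,\theta},\Psi_\theta\rangle+\sqrt n\langle e_{j,\theta},P\Psi_\theta\rangle
=\langle e_j,W_n\rangle+o_p(1+|v_n|).
\]
Let $\lambda_J(\theta)$ be the largest eigenvalue of the Gram matrix of $e_{1,\theta},\dots,e_{J,\theta}$.
It tends to one as $\theta\to\theta_\star$.
Hence, for fixed $J$,
\[
\|Y_n(v_n)\|^2\ge\frac1{\lambda_J(\theta)}\sum_{j\le J}\langle e_{j,\theta},Y_n(v_n)\rangle^2
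=\|\Pi^JW_n\|^2+o_p(1+|v_n|^2).
\]
By Cauchy--Schwarz,
\[
\frac{\|\Pi_0W_n\|^2-\|\Pi^JW_n\|^2}{1+|v_n|^2}
\le\|(\Pi_0-\Pi^J)Z_n\|^2+\|(\Pi_0-\Pi^J)D\|^2 .
\]
The right side has expectation $P\|(\Pi_0-\Pi^J)\Psi_\star\|^2+\|(\Pi_0-\Pi^J)D\|^2$.
This does not depend on $n$, and it tends to zero as $J$ increases to $\dim\cH_0$.
Markov's inequality gives the first claim.
When $v_n=O_p(1)$, the argument uses only local regularity, so it applies to $\cH_1$.
\end{proof}

\begin{theorem}[Asymptotic normality]\label{thm:main}
Suppose that $\theta_n\pto\theta_\star$.
Assume \textbf{A1}, \textbf{A2}, and that
\begin{itemize}
\item[\textbf{A3}] $(a_\theta)$ is stochastically differentiable, with derivative $\dot a$;
\item[\textbf{A4}] $\Gamma_0:=\Gamma-D^*(I-\Pi_0)D$ is positive definite.
\end{itemize}
Then $\theta_n-\theta_\star=O_p(n^{-1/2})$.
Assume in addition that
\begin{itemize}
\item[\textbf{A5}] $\cH_1$ contains the range of $D$, and contains $\Psi_\star(x)$ for $P$-almost every $x$.
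\end{itemize}
Then, with $\psi=\dot a+D^*\Psi_\star$ and $\Sigma=\mathrm{Cov}_P(\psi)$,
\begin{equation}\label{eq:clt}
\sqrt n(\theta_n-\theta_\star)=-\Gamma^{-1}\G\psi+o_p(1)\dto N(0,\Gamma^{-1}\Sigma\Gamma^{-1}).
\end{equation}
In particular, \textbf{A4} and \textbf{A5} both hold if $\Gamma\succ0$ and the regular vectors are dense in $\cH$.
\end{theorem}
\begin{proof}
Put $v_n=\sqrt n(\theta_n-\theta_\star)$ and
\[
L_n(v)=n\{g_n(\theta_\star+v/\sqrt n)-2P_na_\star\},
\]
so that $L_n(v_n)\le\inf L_n+o_p(1)$.
Since $2Pa_\theta=g(\theta)-\|P\Psi_\theta\|^2$, assumptions \textbf{A2} and \textbf{A3} give
\begin{equation}\label{eq:L}
L_n(v)=v^\top(\Gamma-D^*D)v+2v^\top\G\dot a+\|Y_n(v)\|^2+o_p(1+|v|^2)
\end{equation}
along any random sequence $v=o_p(\sqrt n)$.

\paragraph{Establishing the rate.}
Lemma \ref{lem:lower} and \eqref{eq:L} give
\[
L_n(v_n)\ge v_n^\top\Gamma_0v_n-O_p(|v_n|)-o_p(1+|v_n|^2).
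\]
Also $L_n(v_n)\le L_n(0)+o_p(1)=\|Z_n\|^2+o_p(1)=O_p(1)$.
By \textbf{A4}, it follows that $v_n=O_p(1)$.

\paragraph{Establishing an upper bound.}
Replace $Y_n(v)$ in \eqref{eq:L} by $Z_n+Dv$ and drop the remainder.
The result is the quadratic
\[
Q_n(v)=v^\top\Gamma v+2v^\top\G\psi+\|Z_n\|^2
=Q_n(\hat v_n)+(v-\hat v_n)^\top\Gamma(v-\hat v_n),
\]
where $\hat v_n=-\Gamma^{-1}\G\psi$ and $\Gamma\succeq\Gamma_0\succ0$.
For fixed $v$ and $\theta=\theta_\star+v/\sqrt n$, assumption \textbf{A1} gives
\[
\mathbb E\|\G(\Psi_\theta-\Psi_\star)\|^2\le P\|\Psi_\theta-\Psi_\star\|^2\to0 .
\]
Thus $Y_n(v)=Z_n+Dv+o_p(1)$, and so $L_n(v)=Q_n(v)+o_p(1)$.

Let $\epsilon>0$.
Since $\hat v_n$ is tight, there is a finite set $F\subset\R^p$ such that, for every $n$, $\hat v_n$ is within $\epsilon$ of $F$ with probability at least $1-\epsilon$.
On that event,
\[
\inf L_n\le\min_FL_n\le Q_n(\hat v_n)+C\epsilon^2+o_p(1).
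\]
As $\epsilon$ is arbitrary,
\begin{equation}\label{eq:upper}
\inf L_n\le Q_n(\hat v_n)+o_p(1).
\end{equation}
This step has not used \textbf{A5}.

\paragraph{Establishing the limit.}
By \textbf{A5}, $\Pi_1(Z_n+Dv_n)=Z_n+Dv_n$ almost surely.
The second part of Lemma \ref{lem:lower} therefore gives $L_n(v_n)\ge Q_n(v_n)-o_p(1)$.
With \eqref{eq:upper}, this yields $(v_n-\hat v_n)^\top\Gamma(v_n-\hat v_n)=o_p(1)$.
Finally, $\G\psi$ is a continuous linear function of $(\G\dot a,Z_n)$, which satisfies the central limit theorem in $\R^p\oplus\cH$.
\end{proof}

With the splitting \eqref{eq:witness}, the only derivative that is not taken after integration is that of the single real-valued family $\langle w,\Phi_\theta\rangle$.
This family is zero when the model is well specified.

\subsection{Conditions on the Sections of the Kernel}
\label{sec:sections}

The next result makes no reference to a feature map.
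Let $h_\theta(x)=\int k_\theta(x,y)\,\mathrm dP(y)$.

\begin{theorem}[Asymptotic normality from sections]\label{thm:sections}
Suppose that $\theta_n\pto\theta_\star$, and that
\begin{itemize}
\item[\textbf{B1}] $k_\theta(x,y)$, $k_\theta(x,x)$ and $h_\theta(x)$ are continuous at $\theta_\star$ for $P\otimes P$-almost every $(x,y)$, and $\int k_\theta(x,x)\,\mathrm dP(x)$ is finite and continuous at $\theta_\star$;
\item[\textbf{B2}] for $P$-almost every $y$, the family $k_\theta(\cdot,y)$ is stochastically equicontinuous;
\item[\textbf{B3}] $(h_\theta)$ is stochastically differentiable, with derivative $\dot h$;
\item[\textbf{B4}] $g(\theta)=g(\theta_\star)+u^\top\Gamma u+o(|u|^2)$ with $\Gamma\succ0$.
\end{itemize}
Then \eqref{eq:clt} holds with $\psi=\dot h$.
\end{theorem}
\begin{proof}
We construct a splitting to which Theorem \ref{thm:main} applies.
Put $a_\theta=h_\theta-g(\theta)/2$ and $\phi_\theta(x)=k_\theta(\cdot,x)-h_\theta\in\cH(k_\theta)$.
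Then $P\phi_\theta=0$ and
\[
r_\theta(x,y):=\langle\phi_\theta(x),\phi_\theta(y)\rangle=k_\theta(x,y)-a_\theta(x)-a_\theta(y).
\]

Almost every realisation $y_1,y_2,\dots$ of an independent sample from $P$ has the following properties.
Each $y_i$ satisfies \textbf{B2}.
Each $r_\theta(y_i,y_j)$ is continuous at $\theta_\star$, and so is each $r_\theta(x,y_i)$ for almost every $x$.
By separability, the closed span of the $\phi_\star(y_i)$ contains $\phi_\star(x)$ for almost every $x$.
Fix such a realisation.
Delete each $y_i$ for which $\phi_\star(y_i)$ is in the span of its predecessors, and renumber.

Apply Gram--Schmidt to $\phi_\theta(y_1),\phi_\theta(y_2),\dots$ in $\cH(k_\theta)$, returning zero whenever a vector is in the span of its predecessors.
Call the output $\varepsilon_{j,\theta}$.
For fixed $j$ and $\theta$ close to $\theta_\star$, the first $j$ vectors have an invertible Gram matrix.
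Therefore
\begin{equation}\label{eq:gs}
\langle\varepsilon_{j,\theta},\phi_\theta(x)\rangle=\sum_{i\le j}\gamma_{ji}(\theta)\,r_\theta(x,y_i),
\end{equation}
with coefficients $\gamma_{ji}$ that are continuous at $\theta_\star$.

Let $\Psi^1_\theta(x)$ be the sequence of coordinates $\langle\varepsilon_{j,\theta},\phi_\theta(x)\rangle$.
Let $\Psi^2_\theta(x)$ be the component of $\phi_\theta(x)$ orthogonal to all $\varepsilon_{j,\theta}$, mapped into $\ell^2$ by any linear isometry.
Then $\Psi_\theta=(\Psi^1_\theta,\Psi^2_\theta)$ satisfies \eqref{eq:split}, $P\Psi_\theta=0$, and $\Psi^2_\star=0$ almost everywhere.
So \textbf{A2}--\textbf{A4} hold with $D=0$ and $\dot a=\dot h$.

For \textbf{A1}, note that
\[
P\|\Psi_\theta\|^2=\int k_\theta(x,x)\,\mathrm dP(x)-g(\theta)\to P\|\Psi^1_\star\|^2 .
\]
Each coordinate of $\Psi^1_\theta$ converges almost everywhere by \eqref{eq:gs}.
Fatou's lemma then forces $P\|\Psi^1_\theta\|^2\to P\|\Psi^1_\star\|^2$ and $P\|\Psi^2_\theta\|^2\to0$.
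Almost everywhere convergence and convergence of norms imply convergence in $L^2$, here for the product of $P$ and counting measure.
This proves \textbf{A1}.

For \textbf{A5}, each family $r_\theta(\cdot,y_i)$ is stochastically equicontinuous by \textbf{B2}, \textbf{B3} and Lemma \ref{lem:aux}(iv).
Also $\G r_\star(\cdot,y_i)=O_p(1)$, so \eqref{eq:gs} is stochastically equicontinuous.
Every coordinate vector of the first summand is therefore regular, which gives \textbf{A5}.
\end{proof}

In \textbf{B2} the H\"older exponent, entropy and envelope of a section may depend on $y$ in any way.
Appendix \ref{app:smooth} derives \textbf{B1}--\textbf{B4} from the assumptions of \citet[Theorem 12]{oates} and integrability of $k_\star(x,x)$.

\subsection{Well-Specified Models}

When $P=P_{\theta_\star}$, the smoothness in \textbf{A2} can come entirely from the model.
Let $q_\theta$ be the square root of the density of $P_\theta$ with respect to a dominating measure.
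The model is \emph{differentiable in quadratic mean} if $q_\theta=q_\star+\frac12u^\top\dot\ell\,q_\star+o(|u|)$ in $L^2$, for some $\dot\ell\in L^2(P)^p$.
In that case $P\dot\ell=0$, and $P\dot\ell\dot\ell^\top$ is the Fisher information.

\begin{lemma}[Smoothness from the model]\label{lem:dqm}
Let $P=P_{\theta_\star}$, $a_\theta=0$ and $\Psi_\theta=\Phi_\theta$.
Assume \textbf{A1}, differentiability in quadratic mean, and $\sup_SP_\theta\|\Phi_\theta\|^2<\infty$.
Then \textbf{A2} holds with $D=-P[\Phi_\star\dot\ell^\top]$ and $\Gamma=D^*D$.
\end{lemma}
\begin{proof}
We have $P_\theta\Phi_\theta=0$, and $\Phi_\theta(q_\theta+q_\star)$ is bounded in $L^2$.
Hence
\[
P\Phi_\theta=-\int\Phi_\theta(q_\theta+q_\star)(q_\theta-q_\star)
=-\frac12\Big[\int\Phi_\theta(q_\theta+q_\star)q_\star\dot\ell^\top\Big]u+o(|u|).
\]
On $\{|\dot\ell|\le K\}$ the last integral converges, since $\Phi_\theta q_\star\to\Phi_\star q_\star$ and $q_\theta\to q_\star$ in $L^2$.
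On the complement its norm is at most $C(P[|\dot\ell|^21_{|\dot\ell|>K}])^{1/2}$, uniformly in $\theta$.
Letting $K\to\infty$ shows that it tends to $2P[\Phi_\star\dot\ell^\top]$.
The expansion of $g=\|P\Phi_\theta\|^2$ follows.
\end{proof}

\begin{corollary}[Stein kernels with rough scores]\label{cor:stein}
In the setting of Section \ref{sec:stein}, let each $p_\theta$ be positive and locally Lipschitz.
Suppose that $P=P_{\theta_\star}$, that $\theta_n\pto\theta_\star$, and that
\begin{itemize}
\item[\textbf{C1}] the model is differentiable in quadratic mean, with non-singular Fisher information;
\item[\textbf{C2}] $s_\theta\to s_\star$ in $L^2(P)$, and $\sup_SP_\theta|s_\theta|^2<\infty$;
\item[\textbf{C3}] for each $e$ in a dense subset of $\cH$, the class $\{e\cdot s_\theta:\theta\in S\}$ is $P$-Donsker.
\end{itemize}
Then \eqref{eq:clt} holds with
\[
\Gamma=\iint k_\star(x,y)\dot\ell(x)\dot\ell(y)^\top\mathrm dP(x)\mathrm dP(y)\succ0,
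\qquad
\psi(x)=-\int k_\star(x,y)\dot\ell(y)\,\mathrm dP(y).
\]
\end{corollary}
\begin{proof}
Since $\|\Phi_\theta-\Phi_\star\|=|s_\theta-s_\star|$, we have \textbf{A1}, and Lemma \ref{lem:dqm} gives \textbf{A2}.
Assumption \textbf{A3} is trivial.
The regular vectors are dense by \textbf{C3} and Lemma \ref{lem:aux}(i).

It remains to show that $D$ is injective.
If $Dv=0$ and $\lambda=v^\top\dot\ell$, then Proposition \ref{prop:inj} gives $\nabla(\lambda p_\star)=s_\star\lambda p_\star$.
As $1/p_\star$ is locally Lipschitz, the product rule gives $\nabla\lambda=0$ weakly.
Thus $\lambda=P\lambda=0$ almost everywhere, and $v=0$ by \textbf{C1}.
\end{proof}

For a Mat\'ern kernel, smooth compactly supported functions are dense in $\cH$.
Then \textbf{C3} holds whenever $s_\theta(x)$ is H\"older in $\theta$ uniformly on each compact set of $x$.
No domination of the scores or their derivatives is needed in the tails.

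For a discontinuous example, let $E_\theta(x)$ be $|x|^2/2$ plus a ReLU network whose free weights are $\theta$.
Suppose that at $\theta_\star$ the input to each unit is non-zero for almost every $x$, so that the energy is smooth near $(\theta_\star,x)$ for almost every $x$.
Both $|s_\theta(x)|$ and the Lipschitz constant of $\theta\mapsto E_\theta(x)$ are at most $C(1+|x|)$ on $S$.
Dominated convergence gives differentiability in quadratic mean and \textbf{C2}.
The score computed by the chain rule is semialgebraic in $(\theta,x)$, so its components form VC classes \citep{goldberg}, and \textbf{C3} holds.
The corollary therefore applies to consistent estimators whenever the Fisher information is non-singular.

\subsection{Extension to a Singular Score}

We now determine the limit in the cusp model, including the cases in which \eqref{eq:clt} is false.
Let $D=-P[\Phi_\star\dot\ell^\top]$ and $\Gamma=D^*D$.
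Let $Z$ be a centred Gaussian element of $\cH$ with the covariance of $\Phi_\star$ under $P$.
The orthogonal projection onto the functions that vanish at the cusp is
\[
\Pi e=e-c_{\tau_\star}e(\tau_\star).
\]

\begin{theorem}[Limit law at a cusp]\label{thm:cusp}
Consider the model \eqref{eq:cusp} with the Stein kernel \eqref{eq:stein}.
Suppose that $P_\theta=P$ exactly when $\theta=\theta_\star$, and that the Fisher information at $\theta_\star$ is non-singular.
Define $\mathcal N\subseteq\R^d$ by
\[
\mathcal N=\begin{cases}
\R,&d=1,\\
\text{a Poisson process of intensity $p_\star(\tau_\star)$, independent of $Z$},&d=2,\\
\emptyset,&d\ge3 .
\end{cases}
\]
Then $\sqrt n(\theta_n-\theta_\star)\dto V$, where $V$ is the almost surely unique minimiser of
\[
Q(v)=\begin{cases}\|\Pi(Z+Dv)\|^2,&\tau(v)\in\mathcal N,\\ \|Z+Dv\|^2,&\tau(v)\notin\mathcal N.\end{cases}
\]
More precisely:
\begin{enumerate}
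\item[(i)] If $d\ge3$, then \eqref{eq:clt} holds.
\item[(ii)] If $d=2$, then $V=-\Gamma^{-1}D^*Z$ and $\tau(V)\in\mathcal N$ each occur with positive probability.
\item[(iii)] If $d=1$, then $\sqrt n(\theta_n-\theta_\star)=-(D^*\Pi D)^{-1}D^*\Pi Z_n+o_p(1)$.
\end{enumerate}
\end{theorem}

The mechanism is as follows.
By placing $\tau$ very close to an observation, the optimiser can cancel the component of the error along $c_{\tau_\star}$.
The expected number of observations within $n^{-1/2}$ of $\tau_\star$ is of order $n^{1-d/2}$, which accounts for the three cases.

\begin{proof}
Translate so that $\tau_\star=0$, and take $a_\theta=0$ and $\Psi_\theta=\Phi_\theta$.
We keep the notation of the proof of Theorem \ref{thm:main}, so $L_n=\|Y_n\|^2$.
Lemma \ref{lem:verify} shows that $\theta_n$ is consistent, that \textbf{A1}--\textbf{A4} hold, that $\Pi\cH\subseteq\cH_0$, and that $\Pi D$ is injective.
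Consequently $v_n=O_p(1)$, the bound \eqref{eq:upper} holds, and
\begin{equation}\label{eq:cusplower}
L_n(v_n)\ge\|\Pi(Z_n+Dv_n)\|^2-o_p(1).
\end{equation}

Fix a smooth even function $\chi:\R^d\to[0,1]$ that is zero on $\{|y|\le1/2\}$ and one on $\{|y|\ge1\}$.
Put $\rho=(1-\chi)\sigma$, $\xi_i=\sqrt n\,x_i$ and
\[
T_n(t)=n^{-\alpha/2}\sum_{i=1}^n\rho(\xi_i-t)\,c_{x_i}.
\]
Lemma \ref{lem:local} shows that, for every $M$,
\begin{equation}\label{eq:local}
\sup_{|v|\le M}\big\|Y_n(v)-Z_n-Dv-\beta(\theta_\star+v/\sqrt n)\,T_n(\tau(v))\big\|\pto0 .
\end{equation}
For $b\in\R^d\setminus\{0\}$, the equation $n^{-\alpha/2}\sigma(y)=b$ has a unique solution $y_n(b)$, and
\begin{equation}\label{eq:yn}
|y_n(b)|=(\alpha n^{-\alpha/2}/|b|)^{1/(1-\alpha)} .
\end{equation}

\paragraph{The case $d\ge3$.}
The probability that some $|\xi_i|\le M+1$ is $O(n^{1-d/2})$.
Outside this event, $T_n(t)=0$ for $|t|\le M$.
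By \eqref{eq:local} every vector is locally regular, so \textbf{A5} holds and Theorem \ref{thm:main} applies.

\paragraph{The case $d=1$.}
Fix $v$, $b\ne0$ and $K,\epsilon>0$.
Call an index $i$ \emph{close} if $|\xi_i-\tau(v)|\le K/\sqrt n$.
Each index is close with probability $(2Kp_\star(0)+o(1))/n$.
So the probability that none is close tends to $\exp(-2Kp_\star(0))$.

For a close index, put $t_i=\xi_i-y_n(b)=\tau(v)+o(1)$.
For large $n$ we have $T_n(t_i)=bc_{x_i}+R_i$, where $R_i$ is the sum over the other indices.
By Lemma \ref{lem:local}, $\mathbb P(\|R_i\|>\epsilon\mid x_i)\to0$ uniformly over the values of $x_i$ that make $i$ close.
Hence the expected number of close indices with $\|R_i\|>\epsilon$ tends to zero.

Evaluate \eqref{eq:local} at $v$ with its first coordinate replaced by $t_i$.
Letting $K\to\infty$ and $\epsilon\to0$ gives
\[
\inf L_n\le\|Z_n+Dv+\beta_\star bc_0\|^2+o_p(1).
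\]
The quadratic on the right has a fixed positive definite Hessian in $(v,b)$, since $\Pi D$ is injective.
Its minimiser is linear in $Z_n$, hence tight.
The finite set argument used for \eqref{eq:upper} now gives
\[
\inf L_n\le\min_v\|\Pi(Z_n+Dv)\|^2+o_p(1).
\]
Comparison with \eqref{eq:cusplower} proves (iii).
Since $Z_n\dto Z$, it also proves $v_n\dto V$.

\paragraph{The case $d=2$: the limiting objects.}
The point process $\mathcal N_n=\{\xi_1,\dots,\xi_n\}$ converges in law to $\mathcal N$, by the Poisson limit theorem and continuity of $p_\star$.
To obtain independence, let $B_n=\{|x|\le M/\sqrt n\}$ and replace each observation in $B_n$ by an independent draw from $P(\cdot\mid B_n^{\mathsf c})$.
The modified sample is independent of the restriction of $\mathcal N_n$ to the ball of radius $M$.
The resulting change in $Z_n$ has expected norm at most
\[
\sqrt n\,P[\|\Phi_\star\|1_{B_n}]+C\sqrt n\,P(B_n).
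\]
This tends to zero by Cauchy--Schwarz, because $P(B_n)=O(1/n)$ and $P[\|\Phi_\star\|^21_{B_n}]\to0$.
Thus $(Z_n,\mathcal N_n)\dto(Z,\mathcal N)$.

Define \emph{candidates} as follows.
Let $v_{n,0}$ minimise $\|Z_n+Dv\|^2$.
For $1\le i\le n$, let $v_{n,i}$ minimise $\|\Pi(Z_n+Dv)\|^2$ subject to $\tau(v)=\xi_i$.
Call the corresponding minimum values $m_{n,i}$.
If $\lambda>0$ is the least eigenvalue of $D^*\Pi D$, then
\[
m_{n,0}\le\|Z_n\|^2,\qquad m_{n,i}^{1/2}\ge\lambda^{1/2}|\xi_i|-\|Z_n\|\quad(i\ge1).
\]
So only points with $|\xi_i|=O_p(1)$ can have a value within one of the smallest value.

Form the same candidates from $(Z,\mathcal N)$.
Given $Z$, the value attached to a point $\xi$ is a strictly convex quadratic in $\xi$, whose level sets are Lebesgue null.
The values are therefore almost surely distinct, and the best candidate is the unique minimiser $V$ of $Q$.
By the continuous mapping theorem, the best candidate at stage $n$ converges in law to $V$.
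By the same theorem, the gap between the two smallest values is bounded away from zero in probability.

\paragraph{The case $d=2$: locating the estimator.}
Put $\eta_n=1/\log n$.
We first show that
\begin{equation}\label{eq:cand}
\inf L_n\le\min_{0\le i\le n}m_{n,i}+o_p(1).
\end{equation}
If the best index is $0$, this is \eqref{eq:upper}.
If it is $i\ge1$, choose $b$ with $|b|\ge\eta_n$ and within $\eta_n$ of $-(Z_n+Dv_{n,i})(0)/\beta_\star$.
Replace $\tau(v_{n,i})=\xi_i$ by $t=\xi_i-y_n(b)$, a change that tends to zero by \eqref{eq:yn}.
The points of $\mathcal N_n$ in a bounded set are $O_p(1)$ in number, and their separation is bounded away from zero in probability.
Hence $T_n(t)=bc_0+o_p(1)$.
By \eqref{eq:local}, the value of $Y_n$ at the modified point is $\Pi(Z_n+Dv_{n,i})+o_p(1)$.
This proves \eqref{eq:cand}.

Next let $j=0$ if $\tau(v_n)$ is at distance at least $\eta_n$ from $\mathcal N_n$.
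Otherwise let $\xi_j$ be a point nearest to $\tau(v_n)$.
In the first case $\|T_n(\tau(v_n))\|=O_p(n^{-\alpha/2}\eta_n^{\alpha-1})=o_p(1)$, and we use \eqref{eq:local}.
In the second case we use \eqref{eq:cusplower}.
Both give
\[
L_n(v_n)\ge m_{n,j}+\lambda|v_n-v_{n,j}|^2-o_p(1).
\]
With \eqref{eq:cand}, this shows that $v_n-v_{n,j}=o_p(1)$ and that $j$ is the best index with probability tending to one.
Therefore $v_n\dto V$.

\paragraph{The case $d=2$: both outcomes occur.}
Let $\Pi_D$ project onto the range of $D$, and put $R=(I-\Pi_D)Z$.
Fix $b\ne0$ and let $e=(I-\Pi_D)(bc_0)$, which is non-zero because $\Pi D$ is injective.
Then $b\cdot e(0)=\|e\|^2>0$.
So $\langle e,\Phi_\star\rangle$ is unbounded near the origin and continuous elsewhere, and it has positive variance.
It follows that $b\cdot R(0)=\langle e,Z\rangle\ne0$ almost surely, and hence $\|\Pi R\|<\|R\|$.

The set of $\xi$ whose value is less than $\|R\|^2$ thus contains $\tau(-\Gamma^{-1}D^*Z)$, and it is a non-empty open ellipse.
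Given $Z$, the process $\mathcal N$ meets this ellipse with probability strictly between zero and one.
This proves (ii).
\end{proof}

The change of variance in dimension one can be large.
In particular, \textbf{A5} cannot be deleted from Theorem \ref{thm:main}.

\begin{proposition}[Failure of the sandwich formula]\label{prop:ratio}
Let $p_\theta(x)\propto\exp(-|x-\theta|^\alpha)$ on $\R$, with $\Theta=[-1,1]$, $\theta_\star=0$ and $1/2<\alpha<1$.
Let $c(x,y)=\exp(-\epsilon(x-y)^2)$.
As $\epsilon\downarrow0$, the ratio of the variance of $V$ to $\Gamma^{-1}\Sigma\Gamma^{-1}$ tends to
\[
\frac{P[\sigma^2]\;P[x^2(2-\alpha|x|^\alpha)^2]}{(1-\alpha)^2}.
\]
This is asymptotic to $8/(1-\alpha)^2$ as $\alpha\uparrow1$.
\end{proposition}
\begin{proof}
Write $\mathcal Ae=e'+\sigma e$ and $\mathcal V(e)=P[(\mathcal Ae)^2]/(P[\sigma\mathcal Ae])^2$.
Since $\dot\ell=-\sigma$, we have $\langle e,D\rangle=P[\sigma\mathcal Ae]$.
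The true variance is therefore $\mathcal V(\Pi D)$, and the sandwich variance is $\mathcal V(D)$.
By the reproducing property,
\[
D(y)=P[\sigma\mathcal Ac_y],\qquad(\Pi D)(y)=P[\sigma\mathcal A(c_y-c(y,0)c_0)].
\]

The functional $e\mapsto P[\sigma\mathcal Ae]$ vanishes on odd functions.
The even part in $x$ of $c(x,y)-c(y,0)c(x,0)$ is
\[
\tfrac12e^{-\epsilon(x-y)^2}+\tfrac12e^{-\epsilon(x+y)^2}-e^{-\epsilon(x^2+y^2)}=2\epsilon^2x^2y^2+O(\epsilon^3).
\]
For $\epsilon\le1$, the remainder and its derivatives up to order two are bounded by $\epsilon^3$ times a fixed polynomial in $|x|+|y|$.
Under $P$, the variable $|x|^\alpha$ has the Gamma law with shape $1/\alpha$.
Hence
\[
P[\sigma\mathcal A(x^2)]=P[\alpha^2|x|^{2\alpha}-2\alpha|x|^\alpha]=\alpha-1 .
\]
Thus $(\Pi D)(y)/(2\epsilon^2)\to(\alpha-1)y^2$ and $D(y)\to P[\sigma^2]$, together with their first derivatives and with polynomial domination.

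As $\mathcal V$ is invariant under scaling, the ratio tends to $\mathcal V(x^2)/\mathcal V(1)$, which is the stated expression.
As $\alpha\uparrow1$, the two expectations in its numerator tend to their values under the Laplace law, namely $1$ and $8$.
\end{proof}

\subsection{Related Work}

For a fixed kernel, asymptotic normality was proved by \citet{briol}.
Non-differentiable generators were considered by \citet{bruck}, and \citet{afp} treat dependent data with smooth generators.
Stein kernels that are smooth in the parameter were treated by \citet{barp} and \citet{matsubara}, and general smooth kernels by \citet{oates}.
The monograph of \citet{lmo} refers to these three papers for the asymptotic theory.

The closest results without derivatives are those for U-processes \citep{sherman,acg} and for minimum distance estimators \citep{millar,pakes}.
They require two-sided uniform control, either of the degenerate U-process or of the norm of $\G(\Phi_\theta-\Phi_\star)$.
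That control fails for the cusp model in every dimension, including those in which Theorem \ref{thm:main} applies.
On the other hand, the U-process results allow kernels that are not positive semi-definite, which ours do not.
To our knowledge, neither the reduction to individual test functions nor the limits in Theorem \ref{thm:cusp} have appeared before.

Several ingredients are borrowed.
Pairing a lower bound under weak convergence with an upper bound under strong convergence is the idea of \citet{mosco}, and epi-convergence was applied to M-estimation by \citet{geyer}.
The finite set used for \eqref{eq:upper} is a form of Le Cam's discretisation device.
Chosen test functions were used to bound Stein discrepancies from below by \citet{gorham}.
The term $\dot a$ is the counterpart of the misspecification term of \citet{hall}, and Lemma \ref{lem:dqm} is a Hilbert space version of a classical calculation; see \citet{schick}.
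Maximum likelihood at a univariate cusp was studied by \citet{daniels}.
Poisson limits are familiar for densities with jumps \citep{ih}, whereas here one arises in a model that is differentiable in quadratic mean.

\section{Open Research Directions}
\label{sec:open}

The conditions of Theorem \ref{thm:main} are sufficient, and we do not claim that they are necessary.
Three further questions remain.

\begin{enumerate}
\item \textbf{Heavy diagonals.}
Our argument needs $P\|\Psi_\star\|^2<\infty$.
Appendix \ref{app:smooth} shows that the diagonal cannot be ignored, but we have not found the weakest condition on it for rough kernels.

\item \textbf{Misspecification with rough scores.}
If the score has jumps and the model is misspecified, \textbf{A3} can fail.
The results of \citet{hong} for finitely many moments suggest a cube root rate in that case.

\item \textbf{Larger singular sets.}
When the score is singular along a surface, the optimiser may be able to exploit several observations at once.
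Lemma \ref{lem:lower} still applies, but a matching upper bound is missing.
\end{enumerate}

\appendix

\section*{Appendices}

Appendix \ref{app:aux} gives conditions for Definition \ref{def:equi}.
Appendix \ref{app:smooth} treats smooth kernels, and Appendix \ref{app:cusp} supplies the two lemmas used for the cusp model.

\section{Auxiliary Results}
\label{app:aux}

\begin{lemma}\label{lem:aux}
Let $(f_\theta)_{\theta\in S}$ be measurable functions with $f_\star\in L^2(P)$.
\begin{enumerate}
\item[(i)] If the family is $P$-Donsker and $f_\theta\to f_\star$ in $L^2(P)$, then it is stochastically equicontinuous.
Both hypotheses hold if $|f_\theta-f_{\theta'}|\le F|\theta-\theta'|^\gamma$ with $F\in L^2(P)$ and $\gamma>0$.
The Donsker property also holds for a suitably measurable VC class with a square integrable envelope.
\item[(ii)] If that bound holds with $\gamma=1$, and $f_\theta(x)$ is differentiable at $\theta_\star$ for almost every $x$, then the family is stochastically differentiable.
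\item[(iii)] The family is also stochastically differentiable if $f_\theta=f_\star+u^\top\dot f+\frac12u^\top\ddot fu+o(|u|^2)$ uniformly on a set of full measure, with $\dot f$ square integrable and $\ddot f$ integrable.
\item[(iv)] Stochastic differentiability implies stochastic equicontinuity.
\end{enumerate}
\end{lemma}
\begin{proof}
Numbered results here refer to \citet{vdv}.
Part (i) follows from Lemma 19.24, from Theorem 19.5 with the brackets of Example 19.7, and from Theorem 19.14 with Lemma 19.15.

For (ii), Lemma 19.31 handles $\sqrt n|u|\le M$.
Corollary 19.35 gives $\mathbb E\sup_{|u|\le r}|\G(f_\theta-f_\star-u^\top\dot f)|\le Cr$.
Summing over dyadic shells bounds the expected supremum in Definition \ref{def:equi}, restricted to $\sqrt n|u|>M$, by $C/M$.

In (iii), that supremum is at most $\frac12|(P_n-P)\ddot f|+o(1)$.
For (iv), use $|\G(f_\theta-f_\star)|\le|u||\G\dot f|+o_p(1)(n^{-1/2}+\sqrt n|u|^2)$.
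\end{proof}

\section{Assumptions for a Smooth Kernel}
\label{app:smooth}

Write $\dot k$ and $\ddot k$ for the first two derivatives of $k_\theta$ at $\theta_\star$.
The assumptions of \citet[Theorem 12]{oates} imply
\begin{equation}\label{eq:taylor}
k_\theta=k_\star+u^\top\dot k+\tfrac12u^\top\ddot ku+o(|u|^2)\quad\text{uniformly on }\mathcal X^2 .
\end{equation}
They also require that $\dot k\in L^2(P\otimes P)$, that $\ddot k$ is integrable under $P\otimes P$ and on the diagonal, and that $\Gamma=\frac12\iint\ddot k\,\mathrm dP\,\mathrm dP\succ0$.
Assume in addition that $\int k_\star(x,x)\,\mathrm dP(x)<\infty$.

\paragraph{Verify B2 and B3.}
By Fubini's theorem, \eqref{eq:taylor} gives an expansion as in Lemma \ref{lem:aux}(iii) for almost every section.
Integration gives the same for $h_\theta$, with $\dot h=\int\dot k(\cdot,y)\,\mathrm dP(y)$.
In particular, our $\Sigma$ agrees with that of \citet{oates}.

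\paragraph{Verify B1 and B4.}
Pointwise continuity follows from these expansions.
Apply $k_\theta(x,x)\ge0$ in \eqref{eq:taylor}, with $u$ equal to plus and minus a small fixed multiple of each coordinate vector.
This gives
\[
|\dot k(x,x)|\le C\{1+k_\star(x,x)+|\ddot k(x,x)|\}.
\]
So \eqref{eq:taylor} can be integrated on the diagonal, which completes \textbf{B1}.
Integrating it under $P\otimes P$ gives \textbf{B4}, since the linear term vanishes at an interior minimum.

\paragraph{The diagonal cannot be ignored.}
Let $x=(z,\varepsilon)\in\R\times\{-1,1\}$ and $\Theta=(-1,1)$.
Under $P_\theta$, let $z\sim N(\theta,1)$ and let $\varepsilon$ be an independent uniform sign.
Take $P=P_0$.
Partition $\R\setminus\{0\}$ into countably many intervals.
Put $b(x,x')=\varepsilon\varepsilon'|zz'|^{-7/8}$ if $z$ and $z'$ lie in the same interval, and $b(x,x')=0$ otherwise.
Then $b$ is a kernel with a separable reproducing kernel Hilbert space.
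It is bounded away from $z=0$ and $z'=0$, so the partition can be chosen fine enough that $b\in L^2(P\otimes P)$.

For $k(x,x';\theta)=zz'+(1+\theta)b(x,x')$ we obtain
\[
k_\theta(x,x')=(z-\theta)(z'-\theta)+(1+\theta)b(x,x'),\qquad g(\theta)=\theta^2 .
\]
The first derivative has an envelope in $L^2(P\otimes P)$, and the second derivative is identically $2$.
So all seven numbered assumptions of \citet[Theorem 12]{oates} hold.
The minimiser of $g_n$ is
\[
\theta_n=\frac1n\sum_iz_i-\frac1{2n^2}\sum_{i\ne j}b(x_i,x_j)-\frac1{2n^2}\sum_i|z_i|^{-7/4},
\]
whenever this lies in $\Theta$.
The first two terms tend to zero almost surely and are $O_p(n^{-1/2})$.
The third tends to zero almost surely by the Marcinkiewicz--Zygmund law, as $P|z|^{-7/8}<\infty$.
Thus $\theta_n$ is strongly consistent.
However, $\min_i|z_i|=O_p(1/n)$, so $\sqrt n\,\theta_n\to-\infty$ in probability.

\section{Proofs for the Cusp Model}
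\label{app:cusp}

We work under the assumptions of Theorem \ref{thm:cusp}, with $\tau_\star=0$.
Note that $p_\theta(x)\le C\exp(-|x|^\alpha/C)$, uniformly in $\theta$.

\begin{lemma}\label{lem:verify}
The model is differentiable in quadratic mean, \textbf{A1}--\textbf{A4} hold, every vector in $\Pi\cH$ is regular, $\Pi D$ is injective, and $\theta_n\pto\theta_\star$.
\end{lemma}
\begin{proof}
\textbf{Verify A1--A3.}
The function $\sigma$ is locally square integrable, and bounded away from the origin.
Continuity of translation in $L^2$ and the tail bound give \textbf{C2}, and hence \textbf{A1}.

For each $x$, the function $\exp(-E_\theta(x)/2)$ is absolutely continuous along segments in $\Theta$.
Its gradient $-\frac12\partial_\theta E_\theta\exp(-E_\theta/2)$ is continuous in $\theta$ as an element of $L^2(\mathrm dx)^p$, for the same two reasons.
So $\theta\mapsto\exp(-E_\theta/2)$ is differentiable in $L^2(\mathrm dx)$.
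Normalising gives differentiability in quadratic mean, with $\dot\ell=P\partial_\theta E_\star-\partial_\theta E_\star$.
Lemma \ref{lem:dqm} gives \textbf{A2}, and \textbf{A3} is trivial.

\medskip\noindent\textbf{Verify regularity.}
For $e\in\cH$, put $e_\theta=e-c_\tau e(\tau)$ and $f_\theta=\langle e_\theta,\Phi_\theta\rangle$.
Then $\|e_\theta\|\le\|e\|$, and $\theta\mapsto e_\theta$ is Lipschitz into $\cH$.
Since $e_\theta(\tau)=0$, we have $|e_\theta(x)|\le C\min\{1,|x-\tau|\}$.
We claim that, on all of $\Theta$,
\begin{equation}\label{eq:holder}
|f_\theta(x)-f_{\theta'}(x)|\le C(1+|x|)^C\,|\theta-\theta'|^\alpha .
\end{equation}

By \eqref{eq:stein}, only the bounded function $\varphi_\theta(x)=\sigma(x-\tau)\cdot e_\theta(x)$ needs attention.
Let $\delta=|\theta-\theta'|$.
If $|x-\tau|\le2\delta$, then $|\varphi_\theta(x)|$ and $|\varphi_{\theta'}(x)|$ are both at most $C\delta^\alpha$.
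Otherwise,
\begin{align*}
|\varphi_\theta(x)-\varphi_{\theta'}(x)|
&\le|\sigma(x-\tau)-\sigma(x-\tau')|\,|e_\theta(x)|+|\sigma(x-\tau')|\,|e_\theta(x)-e_{\theta'}(x)|\\
&\le C\delta|x-\tau|^{\alpha-1}\le C\delta^\alpha .
\end{align*}
This proves \eqref{eq:holder}.
The bracketing argument of Lemma \ref{lem:aux}(i) shows that $\{f_\theta:\theta\in\Theta\}$ is Donsker and Glivenko--Cantelli.
If $e\in\Pi\cH$, then $e_\theta\to e_\star=e$, so $e$ is regular.

\medskip\noindent\textbf{Verify A4.}
Suppose that $\Pi Dv=0$, so that $Dv=bc_0$ for some $b\in\R^d$.
Put $\lambda=v^\top\dot\ell$.
Proposition \ref{prop:inj} gives $\nabla(\lambda p_\star)=s_\star\lambda p_\star+b\delta_0$.
Away from the origin, $\lambda$ and $p_\star$ are $C^1$, so $\nabla\lambda=0$ there and $\lambda$ is bounded.

But $\lambda$ is $-\beta_\star\tau(v)\cdot\sigma$ plus a continuous function, so $\tau(v)=0$.
Then $\lambda$ is continuous, hence constant, and it is zero because $P\lambda=0$.
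Non-singularity of the Fisher information gives $v=0$.
Thus $\Gamma_0=D^*\Pi_0D\succeq D^*\Pi D\succ0$.

\medskip\noindent\textbf{Verify consistency.}
Let $\theta_0\ne\theta_\star$, $\tau_0=\tau(\theta_0)$, $m=P\Phi_{\theta_0}$ and $e=m-c_{\tau_0}m(\tau_0)$.
If $e=0$, then Proposition \ref{prop:inj} gives
\[
(s_{\theta_0}-s_\star)p_\star=m(\tau_0)\delta_{\tau_0}.
\]
The left side is an integrable function, so both sides vanish.
Then $P_{\theta_0}=P$, a contradiction.

Hence $e\ne0$.
The family $f_\theta$ built from $e/\|e\|$ has $Pf_{\theta_0}=\|e\|>0$.
By \eqref{eq:holder}, $Pf_\theta$ is bounded away from zero near $\theta_0$, and Lemma \ref{lem:cons} applies.
\end{proof}

\begin{lemma}\label{lem:local}
The expansion \eqref{eq:local} holds.
Moreover, $\sup_{|t|\le M}\mathbb E\|T_n(t)\|^2\to0$ for every $M$, and the same is true if one summand of $T_n$ is omitted.
\end{lemma}
\begin{proof}
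Write $\sigma=\rho_n+\sigma_n$, where
\[
\rho_n(y)=n^{(1-\alpha)/2}\rho(\sqrt ny),\qquad\sigma_n(y)=n^{(1-\alpha)/2}(\chi\sigma)(\sqrt ny).
\]
Let $|v|\le M$, $\theta=\theta_\star+v/\sqrt n$ and $t=\tau(v)$, so that $\tau=t/\sqrt n$ and $T_n(t)=\sqrt nP_n[\rho_n(x-\tau)c_x]$.
The function $\rho_n$ is odd, and $x\mapsto p_\star(x)c_x$ is $\alpha$-H\"older near the origin.
Hence, uniformly in $t$,
\begin{align*}
\|\mathbb ET_n(t)\|&\le C\sqrt n\int_{|y|\le n^{-1/2}}|y|^{2\alpha-1}\,\mathrm dy\le Cn^{1-\alpha-d/2},\\
\mathbb E\|T_n(t)-\mathbb ET_n(t)\|^2&\le C\int_{|y|\le n^{-1/2}}|y|^{2\alpha-2}\,\mathrm dy\le Cn^{1-\alpha-d/2}.
\end{align*}
Both bounds tend to zero by \eqref{eq:cusp}, and both remain valid if a summand is omitted.

By \textbf{A2}, $Y_n(v)-Z_n-Dv=\G[(s_\theta-s_\star)c_x]+o(1)$ uniformly.
Decompose
\[
s_\theta-s_\star=\beta(\theta)\rho_n(x-\tau)+\beta(\theta)F_n(t,x)
+\{(\beta(\theta)-\beta_\star)\sigma-\beta(\theta)\rho_n\}-\{\nabla U_\theta-\nabla U_\star\},
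\]
where $F_n(t,x)=\sigma_n(x-t/\sqrt n)-\sigma_n(x)$.
The first term contributes $\beta(\theta)T_n(t)+o(1)$.
We show that each of the others contributes $o_p(1)$, uniformly in $v$.

For the second term, the derivatives of $\chi\sigma$ of orders $1$ to $d$ are bounded by $C(1+|y|)^{\alpha-2}$.
So, for $t\in[-M,M]^d$ and $\gamma\in\{0,1\}^d$,
\[
|\partial_t^\gamma F_n(t,x)|\le Cn^{(1-\alpha)/2}(1+\sqrt n|x|)^{\alpha-2}
\le\frac{C|x|^{\alpha-1}}{1+\sqrt n|x|}=:K_n(x).
\]
Dominated convergence gives $PK_n^2\to0$.
For a smooth $\cH$-valued function $G$ on the cube, the fundamental theorem of calculus in each coordinate gives
\[
\sup_t\|G(t)\|\le C\sum_{\gamma\in\{0,1\}^d}\int\|\partial^\gamma G(t)\|\,\mathrm dt .
\]
Applied to $G(t)=\G[F_n(t,x)c_x]$, this yields $\mathbb E\sup_t\|G(t)\|\le C(PK_n^2)^{1/2}\to0$.

For the third term, $\beta(\theta)\to\beta_\star$ uniformly, $\G[\sigma c_x]=O_p(1)$, and $\mathbb E\|\G[\rho_nc_x]\|^2\le P|\rho_n|^2\to0$.

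For the fourth term, let $J_\theta=\partial_\theta\nabla U_\theta$ and $\omega_n=\sup_{|u|\le M/\sqrt n}|J_\theta-J_\star|$.
Its contribution has norm at most
\[
M\|(P_n-P)[J_\star c_x]\|+M(P_n+P)\omega_n .
\]
This is $o_p(1)$, by the law of large numbers and because $P\omega_n\to0$ by dominated convergence.
\end{proof}

\end{document}
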